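# How Many Importance Samples Does Efficient Learning Need? Sharp Thresholds for Importance-Weighted Variational Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variable models are often fitted by maximizing the importance-weighted auto-encoder (IWAE) bound in place of the likelihood. With $n$ observations and $k$ importance samples, the known conditions for the resulting estimator to be asymptotically efficient range from $k\gg\sqrt n$ to $k\gg n$, and they constrain the weights throughout the variational family. We determine how many samples are needed. Suppose that the posterior score has tails of order $e^{-t^\alpha}$ with $\alpha\ge1$, and that the optimized bound falls short of the maximal log-likelihood by $\gamma$ per observation. Then, for every variational family, the distance to the maximum likelihood estimator is at most of order $\sqrt{\gamma/k}+\gamma\log^{1/\alpha}(1/\gamma)$. The resulting condition for efficiency cannot be weakened in any regular model with such tails. In particular, when one proposal in the family satisfies a second moment condition, the worst-case threshold is $k\gg\sqrt n(\log n)^{1/\alpha}$. For polynomial tails and weights with uniformly controlled moments, we find the exact exponent. Without such control, the threshold can jump to $n$ as soon as the score loses its exponential moment. The proofs rest on an inequality that bounds the bias of self-normalized importance sampling by the variational gap, and that improves on Pinsker's inequality by up to a factor $\sqrt k$.

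## 1 Introduction

The likelihood of a latent variable model is an integral that can rarely be computed. Importance-weighted variational inference (Burda et al., 2016) replaces it with an average of $k$ importance weights, and maximizes the expected logarithm of this average over both the model parameter and the proposal. The case $k=1$ is the evidence lower bound (ELBO) used in variational auto-encoders (Kingma and Welling, 2014). Training cost is proportional to $k$, so it matters how large $k$ must be for the fitted model to be as accurate as the maximum likelihood estimator (MLE).

For a fixed proposal, the simulated likelihood literature gives the rule $k\gg\sqrt n$ under moment conditions on the weights and their derivatives (Gouriéroux and Monfort, 1991; Lee, 1995). The closest work to ours is that of Chérief-Abdellatif et al. (2025), who treat a learned proposal. They prove consistency when $n$ and $k$ both diverge. They also prove efficiency under growth conditions that range from $k\gg\sqrt n$ to $k\gg n$, depending on the smoothness of the importance ratio.

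This leaves two questions open. First, those conditions are only sufficient, so they do not tell whether the regimes above $\sqrt n$ are real. Second, they rest on regularity of the weights throughout a fixed finite-dimensional family. The usual Gaussian encoders already include proposals whose weights have infinite variance (Example 1), and the optimizer is free to select them. We answer both questions.

(i) **A bound on resampling bias in terms of the variational gap.** If the gap is $\Delta$, the resampled distribution is within $C(\sqrt{\Delta/k}+\Delta)$ of the target in total variation. The result extends to unbounded test functions and needs no moment condition on the weights.

(ii) **A necessary and sufficient condition for efficiency over arbitrary families.** For scores with an exponential moment, we identify exactly which pairs (gap, number of samples) guarantee efficiency. The family may be infinite-dimensional, non-compact or dependent on the data.

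(iii) **The regimes between $\sqrt n$ and $n$ are real.** For heavier-tailed scores, every intermediate exponent occurs. We also give a model in which adding one proposal to the family raises the requirement from $\sqrt n$ to $n$.

All proofs are in the appendix.

## 2 Background

Let $p_\theta(x,z)>0$ be a joint density with parameter $\theta\in\Theta\subseteq\mathbb R^p$, marginal $p_\theta(x)$ and posterior $\pi_\theta(z|x)$. The latent space is any $\sigma$-finite measure space. A *proposal* is a positive conditional density $q(z|x)$. Given i.i.d. observations $X_1,\dots,X_n$, the log-likelihood and the IWAE bound are

$$
L_n(\theta)=\frac1n\sum_{i=1}^n\log p_\theta(X_i),\qquad 
\mathcal L_{n,k}(\theta,q)=\frac1n\sum_{i=1}^n\mathbb E_{Z_j\overset{\rm iid}\sim q(\cdot|X_i)}\log\Big(\frac1k\sum_{j=1}^k\frac{p_\theta(X_i,Z_j)}{q(Z_j|X_i)}\Big).
$$

We recall two properties of this bound. For a single pair of positive densities $(\pi,q)$, write $\pi(f)=\int f\pi$ and $W=\pi/q$. For i.i.d. $Z_j\sim q$, set $W_j=W(Z_j)$, $\overline W=k^{-1}\sum_jW_j$ and $\bar w_j=W_j/(k\overline W)$.

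(i) *Tightness.* The variational gap is $\Delta_k(\pi,q)=-\mathbb E\log\overline W\ge0$, with $\Delta_1=\mathrm{KL}(q\|\pi)$. We have

$$
\mathcal L_{n,k}(\theta,q)=L_n(\theta)-D_n(\theta,q),\qquad D_n(\theta,q)=\frac1n\sum_i\Delta_k\big(\pi_\theta(\cdot|X_i),q(\cdot|X_i)\big).
$$

Under moment conditions, $\Delta_k\sim\mathrm{Var}_q(W)/(2k)$ (Maddison et al., 2017; Domke and Sheldon, 2018).

(ii) *Resampling.* Selecting $Z_j$ with probability $\bar w_j$ produces the law $\pi^{(k)}$ defined by $\pi^{(k)}(f)=\mathbb E\sum_j\bar w_jf(Z_j)$. It satisfies $\mathrm{KL}(\pi^{(k)}\|\pi)\le\Delta_k$ (Cremer et al., 2017; Domke and Sheldon, 2018).

Both properties lead to errors of order $\sqrt{\Delta_k}$, the first through the curvature of $L_n$ and the second through Pinsker's inequality. With a gap of order $1/k$, they therefore give efficiency only for $k\gg n$. Our aim is to find out when the square root can be removed.

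## 3 Analyzing Importance-Weighted Estimators

### 3.1 Notation and Definitions

For $\alpha\in[1,\infty]$, with the convention $1/\infty=0$, define

$$
\Psi_k(\gamma)=\sqrt{\gamma/k}+\gamma\log^{1/\alpha}(e^2+1/\gamma),\qquad\Psi_k(0)=0.
$$

The ratio $\Psi_k(\gamma)/\sqrt\gamma$ is nondecreasing and $\Psi_k(\gamma)/\gamma$ is nonincreasing, so

$$
\sqrt A\,\Psi_k(\gamma)\le\Psi_k(A\gamma)\le A\,\Psi_k(\gamma)\qquad(A\ge1).\tag{1}
$$

The letters $c,C$ denote positive constants that may change between lines. Estimators and suprema are assumed measurable, and $\hat\theta_n$ is the MLE.

**Definition 1.** An *IW estimator* is a pair $(\tilde\theta_n,\tilde q_n)$, where $\tilde q_n$ is any proposal, possibly chosen from the data, and $\tilde\theta_n$ maximizes $\mathcal L_{n,k_n}(\cdot,\tilde q_n)$. It is an IW estimator *of the family* $\mathcal Q_n$ if it maximizes $\mathcal L_{n,k_n}$ over $\Theta\times\mathcal Q_n$. Its *realized gap* is

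$$
\hat\gamma_n=L_n(\hat\theta_n)-\mathcal L_{n,k_n}(\tilde\theta_n,\tilde q_n)=\big[L_n(\hat\theta_n)-L_n(\tilde\theta_n)\big]+D_n(\tilde\theta_n,\tilde q_n).\tag{2}
$$

It is *efficient* if $\sqrt n(\tilde\theta_n-\hat\theta_n)\to0$ in probability.

An efficient estimator has the same limit law as the MLE. In regular well-specified models, this is the usual notion of efficiency (van der Vaart, 1998, Chapter 8). Our theorems do not require the model to be well specified.

### 3.2 Key Technical Result on Resampling Bias

Fix a pair $(\pi,q)$ and let $S=W_2+\dots+W_k$. By exchangeability, $\pi^{(k)}$ has density $h(W)$ with respect to $\pi$, where

$$
h(w)=\mathbb E\,\frac k{w+S}.
$$

**Theorem 1.** *There is a universal constant $C$ with the following property. For every $\pi,q$ and $k\ge1$ with $\Delta_k<\infty$, one can write $h(W)=c_0+u+v$, where $c_0$ is a number and*

$$
\pi(u^2)\le C\,\frac{\Delta_k}k,\qquad \pi\big(|v|\log(e+|v|)\big)\le C\Delta_k .
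$$

Both bounds are linear in the gap, so they can be averaged over observations.

**Corollary 1.** *Let $(\pi_i,q_i)_{i\le n}$ have average gap $D<\infty$. Let $\pi_i(f_i)=0$, and suppose that $n^{-1}\sum_i\pi_i(e^{(|f_i|/K)^\alpha})\le2$, or that $|f_i|\le K$ if $\alpha=\infty$. Then, for a universal $C$,*

$$
\Big|\frac1n\sum_i\pi_i^{(k)}(f_i)\Big|\le CK\,\Psi_k(D).
$$

*In particular, $\|\pi^{(k)}-\pi\|_{\rm TV}\le C(\sqrt{\Delta_k/k}+\Delta_k)$ for every pair $(\pi,q)$.*

The proof compares the gap with the truncated variance

$$
\tau_k=q\Big(\frac{(W-1)^2}{k+(W-1)_+}\Big),\qquad\text{which satisfies}\quad\tau_k\le k^{-a}\,q(|W-1|^{1+a})\quad(0<a\le1).\tag{3}
$$

**Lemma 1.** *For all $k\ge1$, $\Delta_k\ge\tau_k/2$. For $k\ge2$, $\Delta_k\le C(1+\Delta_1)\tau_k$ with $C$ universal.*

These three results are proved in Appendix A.

**Assumptions.** Theorem 1 assumes only that the gap is finite. This is what makes it applicable to a learned proposal, since the optimization controls the gap but not the moments of the weights.

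**Related work.** For $k=1$, Corollary 1 is a weighted Pinsker inequality of the kind proved by Bolley and Villani (2005). Agapiou et al. (2017) bound the bias for bounded test functions by $Cq(W^2)/k$. Deligiannidis et al. (2024) and Daudel and Roueff (2024) identify its leading $1/k$ term for a fixed pair, under positive and negative moment conditions. To prove Lemma 1, we express the gap through the Laplace transform of a single weight. This device goes back to Cressie et al. (1981), and Daudel and Roueff (2024) developed it for importance-weighted ratios.

### 3.3 Efficiency for Arbitrary Variational Families

Let $B\subseteq\Theta$ be a closed ball with center $\theta_*$. Write $\pi_*=\pi_{\theta_*}$, $W_\theta=\pi_\theta/q$, and $s_\theta=\nabla_\theta\log\pi_\theta$ for the posterior score. Let $X$ follow the law of the data and let $Z\sim\pi_*(\cdot|X)$.

**(A1)** $L_n$ is $C^2$ on $B$ and $\nabla L_n(\theta_*)=O_P(n^{-1/2})$. For some $c>0$, with probability tending to one, $cI\preceq-\nabla^2L_n\preceq c^{-1}I$ on $B$ and $\sup_{\Theta\setminus B}L_n\le L_n(\theta_*)-c$.

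**(A2)** $\log\pi_\theta$ is $C^1$ on $B$, with $\sup_B|s_\theta|\le G$. For some $K_0$, $\mathbb E\exp\{(G(X,Z)/K_0)^\alpha\}<\infty$. If $\alpha=\infty$, this means that $G$ is bounded.

Assumption (A1) is the usual regularity of the MLE. It implies that $\hat\theta_n-\theta_*=O_P(n^{-1/2})$, and it remains valid when $B$ is shrunk. Assumption (A2) follows from the same condition on the complete-data score $\nabla_\theta\log p_\theta(x,z)$ (Appendix B.4). Neither assumption involves the proposals.

**Theorem 2.** *Assume (A1) and (A2). There are constants $C,\gamma_0>0$ such that, with probability tending to one,*

$$
|\tilde\theta_n-\hat\theta_n|\le C\,\Psi_{k_n}(\hat\gamma_n)
$$

*simultaneously for all $k_n\ge1$ and all IW estimators with $\hat\gamma_n\le\gamma_0$.*

For the converse, we need one more derivative, and we need $\alpha$ to be the true tail exponent.

**(A3)** $\log\pi_\theta$ is $C^2$ on $B$, with $\sup_B\|\nabla s_\theta\|\le G^2$. For some unit vector $\mathbf e$, the variable $f=\mathbf e\cdot s_{\theta_*}(X,Z)$ satisfies $\mathbb P(f>0)>0$. If $\alpha<\infty$, it also satisfies $\mathbb P(f>t)\ge e^{-C_0t^\alpha}$ for some $C_0$ and all large $t$.

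**Theorem 3.** *Assume (A1)–(A3). Let $k_n\ge1$ and $0<\gamma_n\to0$ be arbitrary.*

*(i) There are deterministic proposals $q_n$ such that the IW estimator of $\{q_n\}$ satisfies*

$$
\hat\gamma_n=O_P(\gamma_n+1/n),\qquad|\tilde\theta_n-\hat\theta_n|\ge c\,\Psi_{k_n}(\gamma_n)-O_P(n^{-1/2}).
$$

*(ii) All IW estimators with $\hat\gamma_n=O_P(\gamma_n)$ are efficient if and only if $\sqrt n\,\Psi_{k_n}(\gamma_n)\to0$.*

One good proposal in the family is enough to bound the realized gap. This turns the two theorems into a condition on $k_n$ alone.

**Corollary 2.** *Assume (A1) and (A2), and let $0<a\le1$. Suppose that $\mathcal Q_n$ contains a deterministic proposal $q_n$ with*

$$
\sup_n\mathbb E_X\Big[\big(1+\mathrm{KL}(q_n\|\pi_*)\big)\,q_n\big(|W_{\theta_*}-1|^{1+a}\big)\Big]<\infty.\tag{4}
$$

*Then the IW estimator of $\mathcal Q_n$ is efficient whenever*

$$
\frac{k_n^{\,a}}{\sqrt n\,(\log n)^{1/\alpha}}\to\infty.\tag{5}
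$$

*Conversely, let $a=1$ and assume (A3). If (5) fails, there are families satisfying (4) whose IW estimator is not efficient.*

The proofs are in Appendix B, together with the derivations for the next two examples.

**Example 1 (variational auto-encoders).** Consider a well-specified model satisfying (A1), with $z\sim\mathcal N(0,I_d)$. Let the decoder $F_\theta$ be smooth, with $|F_\theta(z)|\le R$ and $\|\nabla_\theta F_\theta(z)\|\le R(1+|z|)$ on $B$, as for a tanh network. The prior satisfies (4) with $a=1$, so Corollary 2 applies to every encoder architecture that can output the prior. It gives efficiency for $k\gg\sqrt{n\log n}$ when the outputs are Bernoulli with logits $F_\theta(z)$, and for $k\gg\sqrt n\log n$ when they are $\mathcal N(F_\theta(z),I)$. In these models, every Gaussian proposal with a variance below $1/2$ has weights of infinite variance. A second moment condition imposed on the whole family would therefore fail.

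**Example 2 (the logarithm is needed).** Let $z\sim\mathcal N(\theta,1)$ and $x|z\sim\mathcal N(z,1)$. Assumptions (A1)–(A3) hold with $\alpha=2$, so the worst-case threshold is exactly $\sqrt{n\log n}$. Nearly all of the logarithm is needed even for a proposal that does not change with $n$. For each $0<\varepsilon<1/2$, there is a fixed proposal satisfying (4) with $a=1$ whose IW estimator is not efficient when $k_n\to\infty$ and $k_n=o(\sqrt n(\log n)^{1/2-\varepsilon})$.

### 3.4 Estimators in Heavy-Tailed Regimes

We now drop the exponential moment. We first replace it with polynomial moments, and assume that the weights are controlled throughout a family $\mathcal Q$.

**(B1)** $\log\pi_\theta$ is $C^1$ on $B$, with $\sup_B|s_\theta|\le G$. For some $r>2$, $\mathbb E_X\int G^r\sup_B\pi_\theta\,dz<\infty$.

**(B2)** For some $\eta,a>0$,

$$
\sup_{x,\ \theta\in B,\ q\in\mathcal Q}q(W_\theta^{-\eta})<\infty,\qquad\mathbb E_X\sup_{\theta\in B,\ q\in\mathcal Q}q(W_\theta^{1+a})<\infty .
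$$

**Theorem 4.** *Let $k_n\to\infty$ and $\kappa=\min\{1,a(1-1/r)\}$.*

*(i) Under (A1), (B1) and (B2), the IW estimator of $\mathcal Q$ satisfies $|\tilde\theta_n-\hat\theta_n|=O_P(k_n^{-\kappa})$. It is thus efficient when $k_n\gg n^{1/(2\kappa)}$.*

*(ii) For all $r>2$, $a>0$ and $\kappa'>\kappa$, there are a fixed model and a single fixed proposal satisfying these assumptions for which $|\tilde\theta_n-\hat\theta_n|\ge ck_n^{-\kappa'}-O_P(n^{-1/2})$.*

For weights of finite variance ($a=1$), the critical exponent is $r/(2r-2)$. It takes every value in $(1/2,1)$, so the regimes above $\sqrt n$ cannot be removed by a better proof.

Theorem 2 needs no analogue of (B2). The next result shows that its restriction $\alpha\ge1$ is exact.

**Theorem 5.** *There are a model satisfying (A1), a proposal $q_0$ satisfying (4) with $a=1$, and proposals $q_k$ with weights bounded by $4$, with the following properties.*

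*(i) The score envelope satisfies $\int e^{G^\alpha}\sup_\theta\pi_\theta\,dz<\infty$ for every $0<\alpha<1$.*

*(ii) The IW estimator of $\{q_0\}$ is efficient whenever $k_n/\sqrt n\to\infty$.*

*(iii) For $k_n\to\infty$, the IW estimator of $\{q_0,q_{k_n}\}$ is efficient if and only if $k_n/n\to\infty$.*

Both theorems are proved in Appendix C. Table 1 collects the thresholds.

*Table 1. Number of importance samples needed for efficiency.*

| Posterior score | Condition on the family | Threshold for $k$ |
|---|---|---|
| Bounded | One proposal satisfies (4), $a=1$ | $\sqrt n$, sharp |
| Tails $e^{-t^\alpha}$, $\alpha\ge1$ | One proposal satisfies (4), $a=1$ | $\sqrt n(\log n)^{1/\alpha}$, sharp |
| Tails $e^{-t^\alpha}$, $\alpha<1$ | One proposal satisfies (4), $a=1$ | Can be $n$ |
| $r>2$ moments | All proposals satisfy (B2) | $n^{1/(2\kappa)}$, sharp exponent |

### 3.5 Discussion and Practical Guidance

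**Equal gaps give different accuracy.** At a realized gap $\gamma$, the parameter error of the ELBO can be of order $\sqrt\gamma$. For $k\ge1/\gamma$, it is of order $\gamma$ at most, up to a logarithm. In the same regime, the fitted model loses only about $\gamma^2$ in log-likelihood. Comparing methods by the tightness of their bounds therefore understates the benefit of importance sampling.

**Budget allocation.** Suppose that the encoder reaches a weight variance $v$ and that $\hat\gamma_n$ is of order $v/k$. Up to a logarithm, Theorem 2 bounds the error by $(\sqrt v+v)/k$. For a poor encoder ($v\gg1$), halving $v$ and doubling $k$ improve this bound equally. For an accurate encoder, doubling $k$ is worth dividing $v$ by four.

**Non-identifiable models.** The bound $|\nabla L_n(\tilde\theta_n)|\le CK\Psi_k(D_n)$ proved in Appendix B.2 holds at any maximizer inside $B$ and does not use (A1). An IW estimator with a small gap is thus nearly stationary for the likelihood, even when the Fisher information is singular.

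## 4 Conclusion

We determined how many importance samples make the IWAE estimator efficient. When the score has an exponential moment, one proposal with a second moment brings the requirement within an explicit logarithmic factor of $\sqrt n$, whatever else the family contains. With heavier tails, every rate up to $n$ occurs.

Our lower bounds concern the worst family, and a particular family can do better. Finding the exact bias for a given encoder architecture is one direction for further work. Another is to extend Theorem 1 to sequential Monte Carlo objectives, whose weights are dependent.

## Appendix A. Deferred Proofs of Section 3.2

Write $\tau=\tau_k$ and $\rho(y)=y-\log(1+y)=\int_0^y\frac t{1+t}\,dt$. Since $\mathbb E\overline W=1$, we have $\Delta_k=\mathbb E\rho(\overline W-1)$.

### A.1 Proof of Lemma 1

**Lower bound.** We may assume that $\Delta_k<\infty$. Let $\Lambda(t)=\mathbb Ee^{-tW_1}$. Frullani's identity reads $-\log(y/k)=\int_0^\infty(e^{-ty}-e^{-tk})\,dt/t$. Its integrand has constant sign in $t$, which justifies Fubini's theorem below. By convexity of $y\mapsto y^k$,

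$$
\begin{aligned}
\Delta_k=\int_0^\infty\big(\Lambda(t)^k-e^{-kt}\big)\frac{dt}t
&\ge k\int_0^\infty e^{-(k-1)t}\big(\Lambda(t)-e^{-t}\big)\frac{dt}t\\
&=-k\,\mathbb E\log\frac{W_1+k-1}k=k\,\mathbb E\rho\Big(\frac{W_1-1}k\Big).
\end{aligned}
$$

Since $\rho(y)\ge y^2/(2(1+y_+))$, this gives $\Delta_k\ge\tau/2$.

**A block estimate.** Let $k\ge2$ and $Y_j=\min(W_j-1,k)$. Comparing integrands with (3) gives

$$
0\le-\mathbb EY_1=\mathbb E(W_1-1-k)_+\le\tau,\qquad\mathbb EY_1^2\le2k\tau .
$$

Split the indices into two blocks of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Both sizes are at least $k/3$. Let $W'$ and $W''$ be the block means. If $\tau\le1/4$ and $W'<1/2$, the block mean of the $Y_j$ lies at least $1/4$ below its expectation. Chebyshev's inequality yields

$$
\mathbb P(W'<1/2)\le96\tau,\qquad\mathbb P(W''<1/2)\le96\tau.\tag{6}
$$

These bounds are trivial when $\tau>1/4$.

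**Upper bound.** Write $\overline W-1=\xi+\zeta$ with $\xi=k^{-1}\sum_j(Y_j-\mathbb EY_j)$. Then $\mathbb E\xi^2\le2\tau$ and $\mathbb E|\zeta|\le2\tau$. On $\{\overline W\ge1/6\}$,

$$
\rho(\overline W-1)\le3\min\{(\overline W-1)^2,|\overline W-1|\}\le12\xi^2+6|\zeta|.
$$

On $\{\overline W<1/6\}$, both block means are below $1/2$, and $\rho(\overline W-1)\le\log_-W'+\log_-W''$, where $\log_-=\max(-\log,0)$. By convexity, each of these two terms has expectation at most $\mathbb E\log_-W_1\le1+\Delta_1$. Independence of the blocks and (6) bound the contribution of this event by $192\tau(1+\Delta_1)$. ∎

### A.2 Proof of Theorem 1

Let $\varphi(y)=y\log y-y+1\ge0$. Jensen's inequality and exchangeability give the entropy bound recalled in Section 2:

$$
\pi\big(\varphi(h(W))\big)\le\mathbb E\big[W_1\varphi(1/\overline W)\big]=\mathbb E\big[\overline W\varphi(1/\overline W)\big]=\Delta_k.\tag{7}
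$$

If $k=1$, take $c_0=1$, $u=(h-1)\mathbf 1\{h\le e^2\}$ and $v=(h-1)\mathbf 1\{h>e^2\}$. Both $u^2$ and $|v|\log(e+|v|)$ are at most $C\varphi(h)$, so (7) concludes.

Let $k\ge2$. Split $h=h_1+h_2$, where

$$
h_1(w)=\mathbb E\Big[\frac k{w+S};\,S\ge k/6\Big],
$$

and set $c_0=h_1(1)$. Then

$$
|h_1(w)-c_0|=|w-1|\,\mathbb E\Big[\frac k{(w+S)(1+S)};\,S\ge k/6\Big]\le36\,\frac{|w-1|}{k+w}.
$$

Define

$$
u=(h_1(W)-c_0)\mathbf 1\{W\le2\},\qquad v_1=(h_1(W)-c_0)\mathbf 1\{W>2\},\qquad v=v_1+h_2(W).
$$

Recall that $\pi=Wq$, and note that $W\le2(W-1)$ when $W>2$. It follows that

$$
\pi(u^2)\le2\cdot36^2\,\tau/k,\qquad\pi(|v_1|)\le72\tau,\qquad|v_1|\le36 .
$$

Let $S_{-j}=\sum_{l\ne j}W_l$. By exchangeability,

$$
\pi(h_2(W))=\mathbb E\sum_j\bar w_j\mathbf 1\{S_{-j}<k/6\}\le\mathbb P\big(\min_jS_{-j}<k/6\big).
$$

If $S_{-j}<k/6$, the block that does not contain $j$ has mean below $1/2$. So (6) bounds the last probability by $192\tau$, and $\pi(|v|)\le C\tau$.

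Finally, $|v|\le36+h$. Hence $|v|\log(e+|v|)$ is at most $C|v|$ on $\{h\le e^2\}$, and at most $C\varphi(h)$ elsewhere. The theorem follows from (7) and $\tau\le2\Delta_k$. ∎

### A.3 Proof of Corollary 1

The case $D=0$ is trivial. Let $\Pi$ be the law obtained by choosing $i$ uniformly and then $z\sim\pi_i$. Regard $f,u,v$ as functions of $(i,z)$, and set $F=|f|/K$. Each $f_i$ is centered, so the constants $c_0$ contribute nothing. The quantity to be bounded is therefore at most $K\Pi(F|u|)+K\Pi(F|v|)$.

By Cauchy–Schwarz, $\Pi(F|u|)\le C\sqrt{D/k}$. If $\alpha=\infty$, then $\Pi(F|v|)\le CD$.

If $\alpha<\infty$, let $T=\log^{1/\alpha}(e^2+1/D)\ge1$, so that $F\le T+(F^\alpha-T^\alpha)_+$. Young's inequality $yy'\le y\log(1+y)+e^{y'}-1$, valid for $y,y'\ge0$, gives

$$
F|v|\le T|v|+|v|\log(1+|v|)+e^{F^\alpha-T^\alpha}.
$$

The right side has $\Pi$-mean at most $CTD+CD+2D$. ∎

## Appendix B. Deferred Proofs of Section 3.3

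Let $\pi_\theta^{(k)}(\cdot|x)$ be the resampled law of the pair $(\pi_\theta(\cdot|x),q(\cdot|x))$, and define

$$
b_n(\theta,q)=\frac1n\sum_i\pi_\theta^{(k)}(s_\theta|X_i).
$$

For the IW estimator of a family containing $q$, (A1) gives

$$
\hat\gamma_n\le L_n(\hat\theta_n)-L_n(\theta_*)+D_n(\theta_*,q)=D_n(\theta_*,q)+O_P(1/n).\tag{8}
$$

### B.1 Preliminary Lemmas

In this subsection we assume (A1), and that $\log\pi_\theta$ is $C^1$ on $B$ with $|s_\theta|\le G$.

**Lemma 2.** *There is $\gamma_0>0$ such that the following holds with probability tending to one. Every IW estimator with $\hat\gamma_n\le\gamma_0$ and $\pi^{(k)}_{\tilde\theta_n}(G|X_i)<\infty$ for all $i$ satisfies*

$$
\nabla L_n(\tilde\theta_n)=-b_n(\tilde\theta_n,\tilde q_n),\qquad c|\tilde\theta_n-\hat\theta_n|\le|b_n(\tilde\theta_n,\tilde q_n)|\le C|\tilde\theta_n-\hat\theta_n| .
$$

*Proof.* By (2) and (A1), the condition $\hat\gamma_n\le\gamma_0$ alone places $\tilde\theta_n$ in the interior of $B$ when $\gamma_0$ is small. Let $\theta,\theta'\in B$, and apply Jensen's inequality with the normalized weights at $\theta$, as in the EM algorithm:

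$$
\log\frac{\overline W_{\theta'}}{\overline W_\theta}=\log\sum_j\bar w_j\frac{\pi_{\theta'}}{\pi_\theta}(Z_j)\ge\sum_j\bar w_j\log\frac{\pi_{\theta'}}{\pi_\theta}(Z_j).
$$

Taking expectations gives

$$
\mathcal L_{n,k}(\theta',q)\ge L_n(\theta')-D_n(\theta,q)+\frac1n\sum_i\pi_\theta^{(k)}\Big(\log\frac{\pi_{\theta'}}{\pi_\theta}\,\Big|\,X_i\Big),\tag{9}
$$

with equality at $\theta'=\theta$. Take $(\theta,q)=(\tilde\theta_n,\tilde q_n)$. The right side is then maximal at $\theta'=\theta$, and it is differentiable by dominated convergence. Its gradient vanishes, which is the first claim. The second follows from the Hessian bounds in (A1) and $\nabla L_n(\hat\theta_n)=0$. ∎

**Lemma 3.** *Suppose also that $\log\pi_\theta$ is $C^2$ with $\|\nabla s_\theta\|\le G^2$ on $B$. Let $q_n$ satisfy $D_n(\theta_*,q_n)\to0$ in probability, and $\sup_{\theta\in B}\pi_\theta^{(k_n)}(G^2|x)\le H(x)$ for an integrable $H$. Then, with probability tending to one, an IW estimator of $\{q_n\}$ exists, and each one satisfies*

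$$
|\tilde\theta_n-\hat\theta_n|\ge c\,|b_n(\theta_*,q_n)|-|\hat\theta_n-\theta_*|.
$$

*The constant $c$ depends only on (A1) and $\mathbb EH$.*

*Proof.* By (9), the objective is finite and continuous on $B$. By (A1), its values outside $B$ are below its value at $\theta_*$, so a maximizer exists. By (8), Lemma 2 applies to it.

The derivative of $\sum_j\bar w_js_\theta(Z_j)$ in $\theta$ is the $\bar w$-mean of $\nabla s_\theta$ plus the $\bar w$-covariance of $s_\theta$. Its norm is at most $2\sum_j\bar w_jG(Z_j)^2$. Hence $b_n(\cdot,q_n)$ is Lipschitz on $B$ with constant $2n^{-1}\sum_iH(X_i)$, which converges to $2\mathbb EH$. Therefore

$$
|b_n(\theta_*,q_n)|\le|b_n(\tilde\theta_n,q_n)|+C|\tilde\theta_n-\theta_*|\le C\big(|\tilde\theta_n-\hat\theta_n|+|\hat\theta_n-\theta_*|\big).\qquad∎
$$

The lower bounds also use one inequality for $h$. For $0<w_0\le1$ and $w\ge w_0$, Jensen's inequality in $S$ gives

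$$
h(w_0)-h(w)=\mathbb E\frac{k(w-w_0)}{(w_0+S)(w+S)}\ge\frac{w-w_0}{w+k-1}.\tag{10}
$$

### B.2 Proof of Theorem 2

Let $\delta$ be the radius of $B$, so that $e^{-\delta G}\le\pi_\theta/\pi_*\le e^{\delta G}$ on $B$. Suppose that $\alpha<\infty$. By dominated convergence, we can shrink $\delta$ and choose $K$ so that $\mathbb Ee^{\delta G+(G/K)^\alpha}<2$. By the law of large numbers, with probability tending to one,

$$
\sup_{\theta\in B}\frac1n\sum_i\pi_\theta\big(e^{(G/K)^\alpha}\,\big|\,X_i\big)\le2.
$$

If $\alpha=\infty$, take $K=\sup G$. In both cases, we may differentiate $\int\pi_\theta=1$ under the integral to get $\pi_\theta(s_\theta|X_i)=0$.

Now let $\hat\gamma_n\le\gamma_0$, so that $\tilde\theta_n$ is interior to $B$. By (2), $D_n(\tilde\theta_n,\tilde q_n)\le\hat\gamma_n$. The inequality $hG/K\le\varphi(h)+e^{G/K}$ and (7) show that $G$ is integrable under each resampled law. Lemma 2 and Corollary 1, applied to the score in the direction of $b_n$, give

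$$
c|\tilde\theta_n-\hat\theta_n|\le|\nabla L_n(\tilde\theta_n)|\le CK\,\Psi_k\big(D_n(\tilde\theta_n,\tilde q_n)\big)\le CK\,\Psi_k(\hat\gamma_n).
$$

None of the events used depends on $k$ or on the proposal. ∎

### B.3 Proofs of Theorem 3 and Corollary 2

**First step: a two-level proposal.** Fix $t\ge0$ and $0<\lambda\le k$. Set

$$
m(x)=\pi_*(f>t\,|\,x),\qquad\mu(x)=\pi_*(f\mathbf 1\{f>t\}\,|\,x)\ge0,\qquad\bar m=\mathbb Em(X).
$$

One of the sets $\{m\le1/2\}$ and $\{m>1/2\}$ carries at least half of $\mathbb E\mu(X)$. Call it $\mathcal X'$. For $x\in\mathcal X'$, let $E_x=\{f>t\}$ in the first case and $E_x=\{f\le t\}$ in the second. For other $x$, let $E_x=\emptyset$.

The posterior mass $m'$ of $E_x$ is at most $\min(m,1/2)$. Since $f$ is conditionally centered, $\pi_*(f\mathbf 1_{E_x})=\pm\mu(x)\mathbf 1_{\mathcal X'}(x)$, with a sign that does not depend on $x$.

Define $q=\pi_*/W$, where

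$$
W=1+\lambda\ \text{ on }E_x,\qquad W=w_0:=\frac{1-m'}{1-m'/(1+\lambda)}\in[\tfrac12,1]\ \text{ off }E_x.
$$

This is a probability density with $q(E_x)=m'/(1+\lambda)$, and

$$
\mathrm{Var}_q(W)=\frac{\lambda^2q(E_x)}{1-q(E_x)}\le2m\min(\lambda,\lambda^2).
$$

Since $\rho(y)\le y^2$ for $y\ge-1/2$, we have $\Delta_k\le\mathrm{Var}_q(W)/k$. Moreover, $\pi_*^{(k)}(f)=(h(1+\lambda)-h(w_0))\,\pi_*(f\mathbf 1_{E_x})$. By (10),

$$
\big|\mathbb E\,\pi_*^{(k)}(f|X)\big|\ge\frac\lambda{4k}\,\mathbb E\mu(X).\tag{11}
$$

**Second step: choice of $t$ and $\lambda$.** Let $\gamma$ be small. Each of the following choices gives $\mathbb E\,\mathrm{Var}_q(W)\le2k\gamma$, and hence a mean gap of at most $2\gamma$.

- If $k\gamma\le1$, take $t=0$ and $\lambda=\sqrt{k\gamma}$. Then (11) is at least $c\sqrt{\gamma/k}$.
- Take $t=0$ and $\lambda=k\gamma$. Then (11) is at least $c\gamma$, which exceeds $c\sqrt{\gamma/k}$ when $k\gamma>1$.
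- If $\alpha<\infty$, take $t=(C_0^{-1}\log(1/\gamma))^{1/\alpha}$ and $\lambda=k\gamma/\bar m$. By (A3), $\bar m\ge\gamma$, so $\lambda\le k$. Since $\mathbb E\mu\ge t\bar m$, (11) is at least $\gamma t/4$.

The best choice makes (11) at least $c\Psi_k(\gamma)$. Let $q_n$ be the resulting proposal for $(k_n,\gamma_n)$.

**Third step: proof of (i).** By (8) and Markov's inequality, $\hat\gamma_n=O_P(\gamma_n+1/n)$.

We check the remaining condition of Lemma 3. Since $q_n\le2\pi_*$, for $k\ge2$ and $\theta\in B$ we have

$$
h\le\mathbb E(k/S)\le2q_n(1/W_\theta)\le8\pi_*(e^{\delta G}).
$$

We may therefore take $H=8\pi_*(e^{\delta G})\,\pi_*(G^2e^{\delta G})$, which is integrable for small $\delta$. The same $H$ works for $k=1$, where $\pi_\theta^{(1)}=q_n$.

At $\theta_*$, all weights are at least $1/2$, so $h(W)\le2$. Hence $\mathbf e\cdot b_n(\theta_*,q_n)$ has variance at most $4\mathbb Ef^2/n$. Lemma 3 now gives, with probability tending to one,

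$$
|\tilde\theta_n-\hat\theta_n|\ge c\Psi_{k_n}(\gamma_n)-R_n/\sqrt n.\tag{12}
$$

Here $c$ does not depend on the sequences $(k_n,\gamma_n)$, and $R_n$ is tight uniformly over them.

**Fourth step: proof of (ii).** Sufficiency follows from Theorem 2 and (1).

For necessity, suppose that $\sqrt n\Psi_{k_n}(\gamma_n)\ge\varepsilon$ along a subsequence. Since $\Psi_k(\gamma)\le C\sqrt\gamma$ for $\gamma\le1$, we have $\gamma_n\ge c/n$ there. Apply the construction to $A\gamma_n$ for a constant $A\ge1$. Along the subsequence, $\hat\gamma_n=O_P(\gamma_n)$, while (1) and (12) give

$$
\sqrt n|\tilde\theta_n-\hat\theta_n|\ge c\sqrt A\,\varepsilon-R_n.
$$

For large $A$, this rules out efficiency. Off the subsequence, use the family of all posteriors, for which $\hat\gamma_n=0$. ∎

**Proof of Corollary 2.** Lemma 1, (3), (4) and (8) give $\hat\gamma_n=O_P(k_n^{-a}+1/n)$. Under (5), both $\Psi_{k_n}(k_n^{-a})$ and $\Psi_{k_n}(1/n)$ are $o(n^{-1/2})$. Theorem 2 then gives efficiency.

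Suppose that $a=1$ and (5) fails. Then $\sqrt n\Psi_{k_n}(1/k_n)\ge\varepsilon$ along a subsequence. Apply the construction above with $\gamma_n=\min(A/k_n,n^{-1/4})$. The proposals satisfy $\mathrm{KL}(q_n\|\pi_*)\le\log2$ and $\mathbb E\,\mathrm{Var}_{q_n}(W)\le2A$, so (4) holds. Along the subsequence, $\sqrt n\Psi_{k_n}(\gamma_n)\ge\min(\sqrt A\,\varepsilon,n^{1/4})$. For large $A$, (12) rules out efficiency. ∎

### B.4 Proofs for the Examples

**Checking (A2).** Let $G_c$ be an envelope of the complete-data score with the integrability required in (A2). Then $G=G_c+\sup_B\pi_\theta(G_c)$ is an envelope of $s_\theta$, and it is bounded if $G_c$ is. For $\alpha<\infty$, use $\pi_\theta\le e^{\delta G_c}\pi_*(e^{\delta G_c})\,\pi_*$ and Jensen's inequality to get

$$
\exp\{(\sup_B\pi_\theta(G_c)/K)^\alpha\}\le\pi_*\big(e^{2\delta G_c+2(G_c/K)^\alpha}\big).
$$

The right side is integrable for small $\delta$ and large $K$.

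**Example 1.** We may take $G_c=C(1+|z|)$ for Bernoulli outputs and $G_c=C(1+|z|)(1+|x|)$ for Gaussian outputs. These give $\alpha=2$ and $\alpha=1$, respectively. With the prior as proposal, $|\log W|\le C(1+|x|)$, which yields (4). The same bound shows that each posterior is at least a constant multiple of the prior. Thus $\int\pi_*^2/q=\infty$ when $q$ is Gaussian with a variance below $1/2$.

**A class of fixed proposals.** Suppose that $f$ is symmetric under $\pi_*$, and let $V$ be a function with $V\ge V(0)=1$. Define $q=\pi_*/W$ with $W=w_0V(f_+)$. The normalizing constant $w_0=\pi_*(1/V(f_+))$ lies in $[1/2,1]$. Since $\pi_*(f)=0$, (10) gives

$$
-\pi_*^{(k)}(f)=\pi_*\big(f_+\,[h(w_0)-h(W)]\big)\ge\pi_*\Big(f_+\frac{W-w_0}{W+k}\Big).\tag{13}
$$

**Example 2.** Here $s_\theta=z-(\theta+x)/2$, and $f=s_{\theta_*}$ has conditional density proportional to $e^{-t^2}$. Assumptions (A1)–(A3) hold with $G=1+|f|$ on a ball of radius one.

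Take $V(t)=\max\{1,e^{t^2}(1+t)^{-1-2\varepsilon}\}$. Then $q(W^2)=\pi_*(W)<\infty$ and $W\ge1/2$, so (4) holds. Restrict (13) to $t_0\le f\le\sqrt{\log k}$, where $t_0$ is a large constant. For large $k$, this gives

$$
|b_n(\theta_*,q)|\ge\frac ck\int_{t_0}^{\sqrt{\log k}}t^{-2\varepsilon}dt\ge\frac{c(\log k)^{1/2-\varepsilon}}k .
$$

For the stated sequences $k_n$, the right side is much larger than $n^{-1/2}$. Lemma 3 applies with the function $H$ of Appendix B.3, and rules out efficiency. ∎

## Appendix C. Deferred Proofs of Section 3.4

### C.1 Proof of Theorem 4

**Proof of (i).** By (B2) and Jensen's inequality, $\Delta_1$ is uniformly bounded. Lemma 1, (3) and (8) then give $\hat\gamma_n\to0$ in probability.

For $k-1\ge2/\eta$, the inequality of arithmetic and geometric means gives

$$
\mathbb E\Big(\frac{k-1}S\Big)^2\le\big(\mathbb EW_1^{-2/(k-1)}\big)^{k-1}\le\big(\mathbb EW_1^{-\eta}\big)^{2/\eta}\le C.
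$$

So $h$ is bounded, and Lemma 2 applies. Since $(k+w)/(w+S)\le1+k/S$, we also get

$$
|h(w)-h(1)|\le\frac{|w-1|}{k+w}\,\mathbb E\Big[\Big(1+\frac kS\Big)\frac kS\Big]\le C\min\Big(1,\frac{1+w}k\Big)\le C\Big(\frac{1+w}k\Big)^{\kappa}.
$$

By (B1), $\pi_\theta(s_\theta)=0$. Hölder's inequality and $\kappa r/(r-1)\le a$ yield

$$
|b_n(\theta,q)|\le Ck^{-\kappa}\Big(\frac1n\sum_i\pi_\theta(G^r|X_i)\Big)^{1/r}\Big(\frac1n\sum_i\pi_\theta\big((1+W_\theta)^a|X_i\big)\Big)^{1-1/r}.
$$

Since $\pi_\theta(W_\theta^a)=q(W_\theta^{1+a})$, both averages are $O_P(1)$ uniformly in $(\theta,q)$. Lemma 2 concludes.

**Proof of (ii).** Take $\Theta=[-1,1]$, $\theta_*=0$ and $x\sim\mathcal N(\theta,1)$, so that (A1) holds. Let $z$ be independent of $x$, with density

$$
\pi_\theta(z)=\frac\nu2(1+|z|)^{-\nu-1}\Big(1+\frac12\sin\theta z\Big),\qquad\nu>r.
$$

With $G=|z|$, we have $|s_\theta|\le G$ and $|s_\theta'|\le G^2$. Assumption (B1) holds, and $f=s_0=z/2$ is symmetric.

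Use the proposal of (13) with $V(t)=(1+t)^\beta$ and $0<\beta<\nu/a$. Then $W_\theta\ge1/4$ and $\sup_\theta\pi_\theta(W_\theta^a)<\infty$, so (B2) holds. Also $h(W_\theta)\le4$, so Lemma 3 applies with a constant $H$.

Restricting (13) to $\{W\ge2k\}$ gives $|b_n(0,q)|\ge ck^{-(\nu-1)/\beta}$. Restricting it to $\{1\le f\le2\}$ gives $|b_n(0,q)|\ge c/k$. For $\nu$ close to $r$ and $\beta$ close to $\nu/a$, we have $\min\{1,(\nu-1)/\beta\}<\kappa'$. Lemma 3 concludes. ∎

### C.2 Proof of Theorem 5

**The model.** Again take $\Theta=[-1,1]$, $\theta_*=0$ and $x\sim\mathcal N(\theta,1)$. Let $z\in\{0,1,2,\dots\}$ be independent of $x$, with

$$
\pi_\theta(i)=\exp\{-i(2+\sin\omega_i\theta)\},\qquad\omega_i=\sqrt{\log(1+i)}\qquad(i\ge1).
$$

The remaining mass is $\pi_\theta(0)\ge1-1/(e-1)>0.4$. We have $\pi_\theta(i)\le e^{-i}$, and we may take $G(i)=C(1+i\omega_i)$. This proves (i).

The IW estimator minimizes the cost

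$$
\tfrac12(\theta-\bar X_n)^2+\Delta_k(\pi_\theta,q).
$$

**The proposal $q_k$.** Let $g(i)=(1-e^{-1})e^{-i}$. For a constant $A$ chosen below, set

$$
j=\lceil A2^k/k\rceil,\qquad\omega=\omega_j,\qquad q_k=\tfrac12\delta_j+\tfrac12g.
$$

Then $W_\theta\le4$ and $\omega^2/k\to\log2$. All $k$ samples equal $j$ with probability $P=q_k(j)^k$, and $Pj=(A+o(1))/k$. We split $\Delta_k=\mathbb E\rho(\overline W-1)$ over three events.

- If all samples equal $j$, then $\rho(\overline W-1)=j(2+\sin\omega\theta)+O(1)$.
- Otherwise, if $\overline W\ge1/6$, then $\rho(\overline W-1)\le3(\overline W-1)^2$. This event contributes $O(1/k)$.
- Otherwise, some $Z_l$ differs from $j$. Since $W_\theta(i)\ge e^{-2i}$ for $i\ne j$, we have $\rho(\overline W-1)\le\log k+2\sum_lZ_l\mathbf 1\{Z_l\ne j\}$, whose $L^2$ norm is $O(k)$. Hoeffding's inequality gives $\mathbb P(\overline W<1/6)\le e^{-ck}$. By Cauchy–Schwarz, this event also contributes $O(1/k)$.

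Thus there is a constant $C_1$, independent of $A$, such that for all large $k$,

$$
\sup_\theta\big|k\Delta_k(\pi_\theta,q_k)-A(2+\sin\omega\theta)\big|\le C_1.\tag{14}
$$

**The proposal $q_0$.** Let $q_0=\varepsilon g+(1-\varepsilon)\delta_1$. Uniformly in $\theta$, its weights are bounded, $q_0(W_\theta^{-1/4})$ is bounded, and $\mathrm{Var}_{q_0}(W_\theta)\ge0.16/\varepsilon-1$. Hence (4) holds, and Theorem 4(i) applies with $\kappa=1$. This proves (ii).

Choose $\varepsilon$ small in terms of $A$. By Lemma 1, for all large $k$ and all $\theta$,

$$
2A/k\le\Delta_k(\pi_\theta,q_0)\le C/k.\tag{15}
$$

**Proof of (iii).** The upper bound in (15) gives $\hat\gamma_n\le C/k_n$. By (2), $|\tilde\theta_n-\hat\theta_n|=O_P(k_n^{-1/2})$, so $k_n/n\to\infty$ is sufficient.

Conversely, work on the event $|\bar X_n|\le1/(4\omega)$, on which $\hat\theta_n=\bar X_n$. By (14), the pair $(-1/\omega,q_k)$ has cost at most $(1.2A+C_2)/k$ for large $k$, with $C_2$ independent of $A$. By (14) and (15), every pair with $|\theta|\le1/(2\omega)$ has cost at least $(1.5A-C_1)/k$.

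Choose $A$ with $0.3A>C_1+C_2$. Then $|\tilde\theta_n|>1/(2\omega)$, and so

$$
|\tilde\theta_n-\hat\theta_n|\ge\frac1{4\omega}.
$$

If $k_n/n$ is bounded along a subsequence, then $\sqrt n/\omega$ is bounded away from zero there, and so is the probability of the event $|\bar X_n|\le1/(4\omega)$. The estimator is therefore not efficient. ∎

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32.

Bolley, F. and Villani, C. (2005). Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Annales de la Faculté des Sciences de Toulouse* 14.

Burda, Y., Grosse, R. and Salakhutdinov, R. (2016). Importance weighted autoencoders. *ICLR*.

Chérief-Abdellatif, B.-E., Douc, R., Doucet, A. and Marival, H. (2025). On the asymptotics of importance weighted variational inference. arXiv preprint.

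Cremer, C., Morris, Q. and Duvenaud, D. (2017). Reinterpreting importance-weighted autoencoders. *ICLR Workshop*.

Cressie, N., Davis, A. S., Folks, J. L. and Policello, G. E. (1981). The moment-generating function and negative integer moments. *The American Statistician* 35.

Daudel, K. and Roueff, F. (2024). Learning with importance weighted variational inference: asymptotics for gradient estimators of the VR-IWAE bound. arXiv:2410.12035.

Deligiannidis, G., Jacob, P. E., Khribch, E. M. and Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv preprint.

Domke, J. and Sheldon, D. (2018). Importance weighting and variational inference. *NeurIPS*.

Gouriéroux, C. and Monfort, A. (1991). Simulation based inference in models with heterogeneity. *Annales d'Économie et de Statistique* 20/21.

Kingma, D. P. and Welling, M. (2014). Auto-encoding variational Bayes. *ICLR*.

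Lee, L.-F. (1995). Asymptotic bias in simulated maximum likelihood estimation of discrete choice models. *Econometric Theory* 11.

Maddison, C. J., Lawson, D., Tucker, G., Heess, N., Norouzi, M., Mnih, A., Doucet, A. and Teh, Y. W. (2017). Filtering variational objectives. *NeurIPS*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
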